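# THE BEST BOUNDARY CONDITION FOR FOURIER DENSITY ESTIMATION ON A DOMAIN WITH FRACTAL BOUNDARY

Claude

*Autonomous unpublished manuscript*

Hendriks (1990) estimated a density on a closed manifold by expansion in Laplace eigenfunctions, with an $L_2$ bound of optimal order for every smoothness $s$. On a bounded domain in $\mathbb R^m$ the method needs a positive self-adjoint extension of the Laplacian, which we keep fixed as the sample grows. We consider Sobolev extension domains with an Ahlfors $d$-regular boundary and a two-sided corkscrew condition. Some extension gives Hendriks' bound for all bounded densities of Sobolev smoothness $s$ if and only if $s<2-(m-d)/2$. Thus a fractal boundary permits faster convergence than a smooth one. The gain comes from an explicit nonlocal boundary condition, whereas Neumann's condition stops at $1+(m-d)/2$. For the $k$th power of the Laplacian the threshold is $2k-(m-d)/2$ if $d>m-1$, against $k+1/2$ for a smooth boundary.

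**1. Introduction.** On a closed Riemannian manifold of dimension $m$, project the empirical distribution of $N$ observations onto the Laplace eigenfunctions with eigenvalue below $T$. Hendriks (1990, Theorem 2.1) showed that, for a density $f$ with $s$ square integrable derivatives, the resulting estimator satisfies

$$\mathbf E\|f-f_T^*\|_{L_2}^2\le A\,\frac{T^{m/2}}{N}+B\,T^{-s}\qquad(N\ge1,\ T\ge1). \tag{1.1}$$

For smooth densities the error therefore comes arbitrarily close to order $N^{-1/2}$. He pointed out that any positive self-adjoint extension of the Laplacian gives a Fourier theory, and that other elliptic operators may be used. Euclidean domains with boundary, for which he mentioned applications in geology, were left aside. We determine how far (1.1) can be carried on a large class of such domains when the extension may be chosen freely.

The effect of a classical boundary condition on a smooth domain is well understood. The Dirichlet and Neumann expansions cease to profit from smoothness at $s=1/2$ and $s=3/2$; see Seeley (1972) and Grubb (2016) for the function spaces, and Han, Hassell, Hezari and Zelditch (2015) for the relevant sum formulas. The corresponding effect for smoothing splines was found by Rice and Rosenblatt (1983). Diffusion estimators with boundary conditions are studied by Botev, Grotowski and Kroese (2010), Colbrook, Botev, Kuritz and MacNamara (2020) and Nakagawa, Takanashi, McAlinn and Kanamori (2026). Cleanthous et al. (2020) obtain the usual rates on general metric spaces. Their smoothness classes are defined by the operator, so that the boundary condition becomes a hypothesis on the density. The dimension of a fractal boundary is known to govern remainder estimates for the eigenvalue count [Lapidus (1991)], but we have found no determination of the order attainable in (1.1) for such a boundary.

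One expects a rough boundary to be harmful, and for Neumann's condition we confirm this. For the best boundary condition the opposite is true. A regular set of dimension $d>m-1$ is never close to the zero set of a polynomial, so the values of a smooth function on it determine the derivatives there. We use the boundary values to continue a function to the exterior, and we add the energy of the continuation to the Neumann form. This cancels the main boundary term. A lower bound shows that no extension, local or nonlocal, achieves a higher order.

The continuation is of the Whitney type used by Jonsson and Wallin (1984), and Lemmas 3.1, 3.2 and 3.3(i) are versions of facts from their theory, proved here for completeness. Eigenfunctions with a nonlocal boundary condition, based on harmonic continuation, were proposed for data analysis by Saito (2008). Our argument at the critical smoothness is related to the Sobolev regularity of indicator functions; see Faraco and Rogers (2013). The lower bounds concern the Fourier method only. For local polynomial estimators on complicated domains, see Bertin and Klutchnikoff (2026).

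Section 2 states the results and Section 3 collects the facts about the boundary. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 treats the diffusion estimator.

**2. Main results.** Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a bounded domain with boundary $K$ and exterior $\Omega'=\mathbb R^m\setminus\overline\Omega$. Let $Y_1,\dots,Y_N$ be i.i.d. with density $f\in L_2(\Omega)$. Put $\Delta=-\sum\partial_i^2$ and fix an integer $k\ge1$. The case of Hendriks' theorem is $k=1$.

2.1. *Preliminaries.* All functions are real valued. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\Omega)$, and $\|\cdot\|_G$ for the $L_2$ norm over another set $G$. The space $H^s(\Omega)$ consists of the restrictions of functions in $H^s(\mathbb R^m)$ and has the quotient norm. The tensor of all derivatives of order $i$ is denoted by $\nabla^i$.

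We call $\Omega$ *admissible* if the following conditions hold.

1. (Ahlfors regularity.) There are $d\in[m-1,m)$ and a measure $\mu$ on $K$ with $cr^d\le\mu(B(x,r))\le Cr^d$ for $x\in K$ and $0<r\le1$.
2. (Corkscrew condition.) For some $c_0>0$, each such ball contains a ball of radius $c_0r$ in $\Omega$ and another in $\Omega'$.
3. (Sobolev extension.) Every function with square integrable derivatives up to order $k$ on $\Omega$ belongs to $H^k(\Omega)$.

By condition 3, the open mapping theorem and Ehrling's lemma, the norm of $H^k(\Omega)$ is equivalent to $\|u\|+\|\nabla^ku\|$. Lipschitz domains and the von Koch snowflake are admissible for every $k$; for condition 3, see Jones (1981). We put

$$\gamma=m-d\in(0,1].$$

An *extension* will mean a positive ($\ge0$) self-adjoint operator $L$ in $L_2(\Omega)$ that extends $\Delta^k$ on $C_c^\infty(\Omega)$. Let $E_T$ be its spectral projection for $[0,T^k)$, and let $n(T)$ be the rank of $E_T$. With an orthonormal basis $\{\phi_i\}$ of the range, Hendriks' estimator is

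$$f_T^*(x)=\frac1N\sum_{j=1}^Ne(x,Y_j,T),\qquad e(x,y,T)=\sum_i\phi_i(x)\phi_i(y).$$

Its risk $R(f,T,N)=\mathbf E\|f-f_T^*\|^2$ is the sum of a projection error and a sampling error:

$$R(f,T,N)=\|f-E_Tf\|^2+\frac1N\Big(\int_\Omega e(y,y,T)f(y)\,dy-\|E_Tf\|^2\Big). \tag{2.1}$$

If $n(T)=\infty$, the right side is infinite for every density bounded away from zero, and we set $R=\infty$.

2.2. *The critical smoothness.* We treat two cases, and define

$$\sigma=\begin{cases}2k-\gamma/2&\text{in case I: } k=1\text{ or }d>m-1,\\ k+1/2&\text{in case II: } K\text{ is a }C^\infty\text{ hypersurface.}\end{cases}$$

The definitions agree where both apply. For the Laplacian, case I includes every admissible domain. For $k\ge2$ we leave out nonsmooth boundaries of dimension $m-1$.

**THEOREM 2.1** (Upper bound). *Let $\Omega$ be admissible, in case I or II. There is an extension $L_*$ with discrete spectrum and $L_*1=0$ that has the following property. Let $s>0$, $s\ne\sigma$ and $s_*=\min(s,\sigma)$. Then for every bounded density $f\in H^s(\Omega)$ and all $N,T\ge1$,*

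$$R(f,T,N)\le C\|f\|_\infty\frac{T^{m/2}}N+C_s\|f\|^2_{H^s(\Omega)}\,T^{-s_*}. \tag{2.2}$$

*In particular, $T=N^{2/(2s_*+m)}$ gives $R=O(N^{-2s_*/(2s_*+m)})$.*

**THEOREM 2.2** (Lower bound). *Let $\Omega$ be admissible, in case I or II, and let $L$ be any extension.*

(a) *There is a strictly positive density $f\in C^\infty(\overline\Omega)$ with*

$$\limsup_{N\to\infty}\ N^{2\sigma/(2\sigma+m)}\inf_{T>0}R(f,T,N)>0. \tag{2.3}$$

(b) *There is a bounded density $f\in H^\sigma(\Omega)$ for which* (1.1) *with $s=\sigma$ fails for all constants $A$ and $B$.*

CONSEQUENCE. On these domains, there is an extension for which (1.1) holds for every bounded density in $H^s(\Omega)$, with constants depending on the density, if and only if $s<\sigma$.

The *Neumann extension* $L_0$ is the operator of the form $q_0(u,v)=\int_\Omega\nabla^ku\cdot\nabla^kv$ on $H^k(\Omega)$.

**THEOREM 2.3** (Neumann's condition). *Let $\Omega$ be admissible and $L=L_0$. With $k+\gamma/2$ in place of $\sigma$, the bound* (2.2) *holds for $s\neq k+\gamma/2$, and* (2.3) *holds for some strictly positive polynomial density.*

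EXAMPLE. In the plane one obtains the following values, rounded for the snowflake, where $d=\log4/\log3$.

| Domain and extension | Critical $s$ for $\Delta$ | Risk for $\Delta$, smooth $f$ | Critical $s$ for $\Delta^2$ |
|---|---|---|---|
| Snowflake, Neumann | 1.369 | $N^{-0.578}$ | 2.369 |
| Smooth domain, best extension | 1.5 | $N^{-0.6}$ | 2.5 |
| Snowflake, best extension | 1.631 | $N^{-0.620}$ | 3.631 |

Since $L_*1=0$, the estimator of Theorem 2.1 integrates to 1. Since $\Omega$ is bounded, (2.3) also holds for the squared $L_\infty$ error, but we do not claim sharpness in that norm.

**3. The boundary and the continuation operator.** From now on $\Omega$ is admissible. The letters $c$ and $C$ denote positive constants that do not depend on the scale parameters. We write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$ and $\|\cdot\|_{\mu,B}$ for its restriction to a ball $B$.

3.1. *Boundary values.* Let $\rho(x)=\operatorname{dist}(x,K)$ and $K(\delta)=\{\rho\le\delta\}$, where $0<\delta\le1$. A maximal $\delta$-separated subset of $K$ will be called a $\delta$-net. It has between $c\delta^{-d}$ and $C\delta^{-d}$ points. Balls about these points whose radius is a fixed multiple of $\delta$ have bounded overlap, and those of radius $2\delta$ cover $K(\delta)$. Hence

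$$\operatorname{vol}K(\delta)\le C\delta^\gamma. \tag{3.1}$$

Fix smooth functions $0\le\eta_\delta\le1$, equal to 1 near $K(\delta/2)$ and supported in $\{\rho<\delta\}$, with $|\nabla^i\eta_\delta|\le C_i\delta^{-i}$.

**LEMMA 3.1.** *Let $u\in C^\infty(\mathbb R^m)$, let $B$ be a ball of radius $r$ centred on $K$, and let $\nu\ge1$ be an integer. There is a polynomial $p$ of degree less than $\nu$ with*

$$r^{\gamma/2}\|u-p\|_{\mu,B}+\sum_{i\le\nu}r^i\|\nabla^i(u-p)\|_B\le Cr^\nu\|\nabla^\nu u\|_B. \tag{3.2}$$

*Moreover, for $0<\delta\le1$,*

$$\delta^{\gamma/2}\|u\|_\mu\le C\big(\|u\|+\delta^k\|\nabla^ku\|_{\mathbb R^m}\big), \tag{3.3}$$

$$\|u\|_{K(\delta)}\le C\big(\delta^{\gamma/2}\|u\|_\mu+\delta\|\nabla u\|_{\mathbb R^m}\big). \tag{3.4}$$

PROOF. Choose $p$ so that $v=u-p$ and its derivatives of order less than $\nu$ have mean zero on $B$. Poincaré's inequality bounds the sum in (3.2). For $y\in B$ we also have $|v(y)|\le C\int_B|\nabla v(z)|\,|y-z|^{1-m}dz$ [Gilbarg and Trudinger (1983), Lemma 7.16]. By the Cauchy–Schwarz inequality,

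$$v(y)^2\le Cr^{1/2}\int_B|\nabla v(z)|^2|y-z|^{3/2-m}\,dz.$$

Since $d>m-3/2$, we have $\int_B|y-z|^{3/2-m}d\mu(y)\le Cr^{3/2-\gamma}$ for $z\in B$. Thus $\|v\|_{\mu,B}^2\le Cr^{2-\gamma}\|\nabla v\|_B^2$, which completes (3.2).

For (3.3) take $r=\delta$ and $\nu=k$. By the corkscrew condition,

$$\delta^{\gamma/2}\|p\|_{\mu,B}\le C\delta^{m/2}\sup_B|p|\le C\|p\|_{B\cap\Omega}.$$

Replace $p$ by $u$ at both ends using (3.2), square, and sum over a $\delta$-net. For (3.4) do the same with $r=2\delta$ and $\nu=1$, starting from the inequality $\|p\|_B\le C\delta^{\gamma/2}\|p\|_{\mu,B}$ for constants $p$. □

By (3.3), restriction to $K$ extends continuously to $H^k(\mathbb R^m)$. Letting $\delta\to0$ shows that the boundary values vanish if $u=0$ on $\Omega$. They are therefore defined on $H^k(\Omega)$, and

$$\|u\|_\mu\le C\lambda^{\gamma/2}\big(\|u\|+\lambda^{-k}\|u\|_{H^k(\Omega)}\big)\qquad(\lambda\ge1). \tag{3.5}$$

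For $\Lambda\ge1$, call $f\in L_2(\mathbb R^m)$ *$\Lambda$-limited* if its Fourier transform vanishes for $|\xi|>\Lambda$. Then $f$ is smooth and $\|\nabla^if\|_{\mathbb R^m}\le\Lambda^i\|f\|_{\mathbb R^m}$. Applying (3.3) at scale $1/\Lambda$ and then (3.4) to the derivatives of $f$, we get

$$\|f\|_\mu\le C\Lambda^{\gamma/2}\|f\|_{\mathbb R^m},\qquad \|\nabla^if\|_{K(\delta)}\le C\Lambda^i(\Lambda\delta)^{\gamma/2}\|f\|_{\mathbb R^m}\quad(\Lambda\delta\le1). \tag{3.6}$$

The *dyadic parts* $u_0,u_1,\dots$ of $u\in L_2(\mathbb R^m)$ are obtained by restricting its Fourier transform to $|\xi|\le1$ and to $2^{n-1}<|\xi|\le2^n$. The sum $\sum4^{sn}\|u_n\|^2_{\mathbb R^m}$ is equivalent to $\|u\|^2_{H^s(\mathbb R^m)}$.

3.2. *Specialization to fractal boundaries.* In this subsection $d>m-1$. Let $\Pi$ be the space of polynomials of degree less than $2k$.

**LEMMA 3.2.** *For $p\in\Pi$ and $B=B(x,r)$ with $x\in K$ and $r\le1$, one has $\sup_B|p|\le Cr^{-d/2}\|p\|_{\mu,B}$.*

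PROOF. Otherwise, rescaling gives $p_n\in\Pi$ with supremum 1 on the closed unit ball, and measures $\mu_n$ on that ball, such that $\int p_n^2\,d\mu_n\to0$. These measures have mass at least $c$ and satisfy $\mu_n(B(y,t))\le Ct^d$ for all $y$ and $t$. Along a subsequence, $p_n\to p\ne0$ and $\mu_n$ converges weakly to a nonzero measure with the same upper bound. This measure is carried by $\{p=0\}$, a set of Hausdorff dimension at most $m-1<d$. That contradicts the mass distribution principle. □

Put $\delta_j=2^{-j}$. For $j\ge1$ choose a $\delta_j$-net $Z_j$ and functions $\chi_{j,x}\in C_c^\infty(B(x,4\delta_j))$, $x\in Z_j$, that have sum 1 on $K(2\delta_j)$ and satisfy $|\nabla^i\chi_{j,x}|\le C_i\delta_j^{-i}$. For $h\in L_2(\mu)$, let $p_{j,x}h\in\Pi$ be the least squares fit to $h$ on $B(x,\delta_j)$ with respect to $\mu$. It is unique by Lemma 3.2. Let $S_0h$ be the $\mu$-mean of $h$, and define

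$$S_jh=\sum_{x\in Z_j}\chi_{j,x}\,p_{j,x}h,\qquad Xh=S_0h+\sum_{j\ge1}\eta_{\delta_j}(S_jh-S_{j-1}h).$$

The function $Xh$ is smooth off $K$ and constant on $\{\rho>1/2\}$, and $X1=1$. For a function $u$ on $\Omega$ or $\mathbb R^m$, the symbol $Xu$ means $X$ applied to the boundary values of $u$.

Near the shell $U_j=\{\delta_{j+1}<\rho\le\delta_j\}$, $j\ge1$, we have

$$Xh=\eta_{\delta_j}S_jh+(1-\eta_{\delta_j})S_{j-1}h.$$

For $j\ge2$ it follows that $Xp=p$ near $U_j$ when $p\in\Pi$, and Lemma 3.2 gives

$$|\nabla^iXh(y)|\le C\delta_j^{-i-d/2}\|h\|_{\mu,B(y,10\delta_j)}\qquad(y\in U_j,\ i\le2k). \tag{3.7}$$

For $j=1$ the same bound holds with $\|h\|_\mu$ on the right. Squaring and integrating in $y$, we obtain

$$\|\nabla^iXh\|_{U_j}\le C\delta_j^{\gamma/2-i}\|h\|_\mu\qquad(j\ge1,\ i\le2k). \tag{3.8}$$

Now let $u$ be smooth, $j\ge2$ and $x\in Z_j$. Take $p$ from (3.2) with $\nu=2k$ and $B=B(x,12\delta_j)$. On $U_j\cap B(x,2\delta_j)$ we have $Xu-u=X(u-p)-(u-p)$, and by (3.7),

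$$|\nabla^iX(u-p)|\le C\delta_j^{2k-i-m/2}\|\nabla^{2k}u\|_B.$$

Integrate, use (3.2) for $u-p$, and sum over $x$. This gives

$$\|\nabla^i(Xu-u)\|_{U_j}\le C\delta_j^{2k-i}\|\nabla^{2k}u\|_{\mathbb R^m}\qquad(j\ge2,\ i\le2k). \tag{3.9}$$

Taking for $p$ the Taylor polynomial of $u$ at $y$ instead, we find

$$|\nabla^i(Xu-u)(y)|\le C_u\,\rho(y)^{2k-i}\qquad(0<\rho(y)\le1/4,\ i\le2k). \tag{3.10}$$

The best boundary condition will be given by the form

$$q_*(u,v)=\int_\Omega\nabla^ku\cdot\nabla^kv+\int_{\Omega'}\nabla^kXu\cdot\nabla^kXv. \tag{3.11}$$

**LEMMA 3.3.** (i) *For $u\in H^k(\Omega)$ one has $\|\nabla^kXu\|_{\Omega'}\le C\|u\|_{H^k(\Omega)}$.*

(ii) *If $f$ is $\Lambda$-limited and $g\in H^k(\Omega)$, then*

$$|q_*(f,g)|\le C\|f\|_{\mathbb R^m}\big(\Lambda^{2k}\|g\|+\Lambda^{2k-\gamma/2}\|g\|_\mu\big).$$

PROOF. (i) Let $f$ be $\Lambda$-limited. If $\Lambda\delta_j\le1/4$, then $j\ge2$ and we use (3.9) and (3.6). If $\Lambda\delta_j>1/4$, we use (3.8), (3.6) and $k\ge\gamma$. In both cases,

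$$\|\nabla^kXf\|_{U_j}\le C\Lambda^k\|f\|_{\mathbb R^m}\min\{\Lambda\delta_j,(\Lambda\delta_j)^{-1}\}^{\gamma/2}.$$

For $u\in H^k(\mathbb R^m)$ the series of dyadic parts converges in $L_2(\mu)$. Therefore

$$\|\nabla^kXu\|_{U_j}\le C\sum_n2^{-|n-j|\gamma/2}\,2^{kn}\|u_n\|_{\mathbb R^m}.$$

Young's inequality for sequences proves (i).

(ii) By (i) and (3.5) we may assume that $g\in C_c^\infty(\mathbb R^m)$. Let $\tilde f$ equal $f$ on $\overline\Omega$ and $Xf$ on $\Omega'$, and define $\tilde g$ in the same way. The functions $(1-\eta_\delta)1_{\Omega'}(Xf-f)$ are smooth and converge to $\tilde f-f$ as $\delta\to0$. By (3.10), their derivatives up to order $2k$ are locally bounded, uniformly in $\delta$. Hence $\tilde f$, and likewise $\tilde g$, has locally bounded weak derivatives up to order $2k$ on all of $\mathbb R^m$. Both functions are constant outside a compact set, and $K$ has volume zero. Integration by parts in $\mathbb R^m$ gives

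$$q_*(f,g)=\int_{\mathbb R^m}\nabla^k\tilde f\cdot\nabla^k\tilde g=\langle\Delta^kf,g\rangle+\int_{\Omega'}(\Delta^kXf)\,Xg.$$

The first term on the right is at most $\Lambda^{2k}\|f\|_{\mathbb R^m}\|g\|$ in absolute value. In the second, $\|Xg\|_{U_j}\le C\delta_j^{\gamma/2}\|g\|_\mu$ by (3.8). We estimate $\|\Delta^kXf\|_{U_j}$ by (3.9) when $\Lambda\delta_j\le1/4$, and by (3.8) and (3.6) otherwise. The second term is then bounded by $C\|f\|_{\mathbb R^m}\|g\|_\mu$ times

$$\sum_{\Lambda\delta_j\le1/4}\Lambda^{2k}\delta_j^{\gamma/2}+\sum_{\Lambda\delta_j>1/4}\Lambda^{\gamma/2}\delta_j^{\gamma-2k}\le C\Lambda^{2k-\gamma/2}.\qquad\square$$

3.3. *Small functions with a fixed flux.* Here $d=m-1$ is allowed again.

**LEMMA 3.4.** *For $0<\delta\le1/2$ there is $w_\delta\in C_c^\infty(\mathbb R^m)$, supported in $K(\delta)$, with*

$$|\nabla^iw_\delta|\le C\delta^{2k-\gamma-i}\quad(i\le2k),\qquad\int_\Omega\Delta^kw_\delta\ge c.$$

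PROOF. Let $\mathscr F$ be the set of measurable functions $u:B(0,1)\to[0,1]$ that equal 1 on some ball of radius $c_0$ and 0 on another. It is weakly compact in $L_2$, since the centres of the balls converge along subsequences. No $u\in\mathscr F$ solves $\Delta^ku=0$ in the sense of distributions, because solutions are analytic. The weakly open sets $\{u:\int u\,\Delta^k\psi>1\}$, with $\psi\in C_c^\infty(B(0,1))$, therefore cover $\mathscr F$. Fix a finite subcover.

For each $x$ in a $2\delta$-net, the function $1_\Omega(x+\delta\,\cdot)$ belongs to $\mathscr F$. Let $\psi_x$ define a member of the subcover that contains it, and put

$$w_\delta(y)=\delta^{2k-\gamma}\sum_x\psi_x\big((y-x)/\delta\big).$$

The terms have disjoint supports. There are at least $c\delta^{-d}$ of them, and each contributes at least $\delta^{m-\gamma}=\delta^d$ to the integral. □

**4. The upper bounds.** We write $T=\lambda^2$, $f_\lambda=E_{\lambda^2}f$ and

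$$\varepsilon(f,\lambda)=\|f-f_\lambda\|.$$

Let $q$ be $q_0$ or, if $d>m-1$, the form $q_*$. By Lemma 3.3(i),

$$\|\nabla^ku\|^2\le q(u,u)\le C\|u\|^2_{H^k(\Omega)}.$$

So $q$ is closed on $H^k(\Omega)$ and defines a positive self-adjoint operator $L$. If $u\in C_c^\infty(\Omega)$, its boundary values vanish and $q(u,v)=\langle\Delta^ku,v\rangle$ for all $v\in H^k(\Omega)$. Thus $L$ is an extension. Also $q(1,\cdot)=0$, so $L1=0$.

4.1. *The sampling error.* For $\lambda\ge1$, every $u$ in the range of $E_{\lambda^2}$ satisfies

$$\|u\|_{H^k(\Omega)}\le C\lambda^k\|u\|. \tag{4.1}$$

Continue $u$, linearly and boundedly in $H^k$, to a flat torus containing $\overline\Omega$. If the Fourier coefficients of the continuation vanish at all frequencies up to $M\lambda$, then (4.1) gives $\|u\|\le CM^{-k}\|u\|$. For a large constant $M$ this forces $u=0$. Hence $n(T)\le CT^{m/2}$ for $T\ge1$.

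CONCLUSION. The spectrum of $L$ is discrete, and the sampling error in (2.1) is at most $C\|f\|_\infty T^{m/2}/N$.

4.2. *The projection error.*

**LEMMA 4.1.** *Let $a>0$. Suppose that, whenever $f$ is $\Lambda$-limited, $g\in H^k(\Omega)$ and $\lambda\ge\Lambda$,*

$$|q(f,g)|\le C\lambda^{2k}(\Lambda/\lambda)^a\|f\|_{\mathbb R^m}\big(\|g\|+\lambda^{-k}\|g\|_{H^k(\Omega)}\big). \tag{4.2}$$

*Then $\varepsilon(u,\lambda)\le C_s\lambda^{-\min(s,a)}\|u\|_{H^s(\Omega)}$ for $s>0$, $s\ne a$ and $\lambda\ge1$.*

PROOF. Let $f$ be $\Lambda$-limited, $\lambda\ge\Lambda$ and $F=E_{4\lambda^2}-E_{\lambda^2}$. Take $g$ in the range of $F$ with $Lg=Ff$. Then $\|g\|\le\lambda^{-2k}\|Ff\|$ and $q(f,g)=\|Ff\|^2$. By (4.1) and (4.2),

$$\|Ff\|\le C(\Lambda/\lambda)^a\|f\|_{\mathbb R^m}.$$

Summing over $\lambda,2\lambda,4\lambda,\dots$ gives the same bound for $\varepsilon(f,\lambda)$. For $\lambda<\Lambda$ we use $\varepsilon(f,\lambda)\le\|f\|$. Applying these bounds to the dyadic parts of $u\in H^s(\mathbb R^m)$, we get

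$$\varepsilon(u,\lambda)\le C_s\|u\|_{H^s(\mathbb R^m)}\sum_{n\ge0}2^{-ns}\min\{1,(2^n/\lambda)^a\}.$$

The sum is $O(\lambda^{-\min(s,a)})$. □

4.3. *The Neumann extension.* We verify (4.2) for $q_0$ with $a=k+\gamma/2$. Put $\eta=\eta_{1/\lambda}$. By (3.6),

$$\Big|\int_\Omega\eta\,\nabla^kf\cdot\nabla^kg\Big|\le C\Lambda^k(\Lambda/\lambda)^{\gamma/2}\|f\|_{\mathbb R^m}\|\nabla^kg\|.$$

The restriction of $(1-\eta)\nabla^kf$ to $\Omega$ has compact support, so in the remaining integral we may move all derivatives off $g$. By Leibniz's rule and (3.6), that integral is bounded by $C\|f\|_{\mathbb R^m}\|g\|$ times

$$\Lambda^{2k}+\sum_{i=1}^k\lambda^i\Lambda^{2k-i}(\Lambda/\lambda)^{\gamma/2}\le C\lambda^k\Lambda^k(\Lambda/\lambda)^{\gamma/2}.$$

This proves (4.2). With Section 4.1 and Lemma 4.1, it gives the upper bound of Theorem 2.3.

4.4. *Proof of Theorem* 2.1. If $d=m-1$, then $\sigma=k+\gamma/2$ in both cases I and II, and we take $L_*=L_0$.

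If $d>m-1$, let $L_*$ be the operator of $q_*$. For $\lambda\ge\Lambda$ we have

$$\Lambda^{2k}\le\Lambda^{2k-\gamma/2}\lambda^{\gamma/2}=\lambda^{2k}(\Lambda/\lambda)^\sigma.$$

So Lemma 3.3(ii) and (3.5) give (4.2) with $a=\sigma$. Now (2.2) follows from (2.1), Section 4.1 and Lemma 4.1. □

**5. The lower bounds.** In this section $L$ is an arbitrary extension. Nothing is assumed about its form domain or about the behaviour of its eigenfunctions near $K$.

5.1. *Two general facts.* The first reduces the statistical statement to one about the projection error.

**LEMMA 5.1.** *Let $a>0$. If $\limsup_{\lambda\to\infty}\lambda^a\varepsilon(g,\lambda)>0$ for some $g\in C^\infty(\mathbb R^m)$, then* (2.3), *with $a$ in place of $\sigma$, holds for a strictly positive density in the linear span of $1$ and $g$.*

PROOF. On $\Omega$, the function $g$ is a linear combination of two strictly positive densities in that span. One of them, say $f$, satisfies $\varepsilon(f,\lambda_i)\ge c\lambda_i^{-a}$ along a sequence $\lambda_i\to\infty$.

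For large $\lambda$, place in $\Omega$ at least $c(\lambda/M)^m$ translates, with disjoint supports, of a fixed smooth bump dilated to width $M/\lambda$. If $M$ is a large constant, then $\langle Lu,u\rangle<\lambda^{2k}\|u\|^2$ for every $u\ne0$ in their span. So $E_{\lambda^2}$ is injective on the span, and $n(\lambda^2)\ge c\lambda^m$.

Take $N_i=\lceil\lambda_i^{2a+m}\rceil$. If $T\le\lambda_i^2$, the projection error in (2.1) is at least $c\lambda_i^{-2a}$. If $T>\lambda_i^2$, the sampling error is at least

$$N_i^{-1}\big(n(\lambda_i^2)\min f-\|f\|^2\big),$$

which is also at least $c\lambda_i^{-2a}$ for large $i$. □

The second fact compares $L$ with $\Delta^k$ on functions that need not satisfy the boundary condition. Put $l=0$ in case I and $l=k-1$ in case II, and let

$$\tau=l+\gamma/2=2k-\sigma>0.$$

Let $V$ be the space of $g\in C^\infty(\mathbb R^m)$ whose derivatives of order less than $l$ vanish on $K$. This is no restriction when $l=0$. For $g\in V$ put $[g]=\max_K|\nabla^lg|$.

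**LEMMA 5.2.** *Let $f\in C^\infty(\mathbb R^m)$ and $g\in V$. As $\lambda\to\infty$,*

$$|\langle Lf_\lambda-\Delta^kf,g\rangle|\le\big(C[g]+o(1)\big)\big(\lambda^\sigma\varepsilon(f,\lambda)+\lambda^{-\tau}\|Lf_\lambda\|+\lambda^{-\tau}\|\Delta^kf\|\big),$$

*where $C$ depends only on $\Omega$ and $k$.*

PROOF. Let $\eta=\eta_{1/\lambda}$. Taylor's formula at a nearest point of $K$ gives $|\nabla^ig|\le(C[g]+o(1))\lambda^{i-l}$ on $K(1/\lambda)$ for $i\le l$. For $l<i\le2k$ the same bound holds because $\nabla^ig$ is bounded near $K$. By (3.1),

$$\|\eta g\|\le(C[g]+o(1))\lambda^{-\tau},\qquad\|\Delta^k((1-\eta)g)\|\le(C[g]+o(1))\lambda^{\sigma}.$$

The restriction $\psi$ of $(1-\eta)g$ to $\Omega$ lies in $C_c^\infty(\Omega)$. Therefore

$$\langle Lf_\lambda-\Delta^kf,g\rangle=\langle f_\lambda-f,\Delta^k\psi\rangle+\langle Lf_\lambda-\Delta^kf,\eta g\rangle.$$

Apply the Cauchy–Schwarz inequality to both terms. □

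Splitting the spectrum dyadically, we also have, for $\lambda\ge1$,

$$\|Lf_\lambda\|\le\|f\|+4^k\sum_{1\le2^i<\lambda}2^{2ki}\varepsilon(f,2^i). \tag{5.1}$$

5.2. *Proof of Theorem* 2.2. Consider Green's form

$$\omega(f,g)=\langle\Delta^kf,g\rangle-\langle f,\Delta^kg\rangle.$$

Since $LE_T$ is symmetric,

$$\omega(f,g)=\langle Lg_\lambda-\Delta^kg,f\rangle-\langle Lf_\lambda-\Delta^kf,g\rangle. \tag{5.2}$$

We claim that there are $h\in V$ and, for small $\delta$, functions $v_\delta\in V$ supported in $K(\delta)$, such that

$$\omega(v_\delta,h)\ge c,\qquad|\nabla^iv_\delta|\le C\delta^{\sigma-\gamma/2-i}\quad(i\le2k). \tag{5.3}$$

In case I take $h=1$ and $v_\delta=w_\delta$ from Lemma 3.4. In case II let $r$ be the signed distance to $K$. Take $h=r^{k-1}$ near $K$ and $v_\delta=\pm r^k\eta_\delta$. Each boundary term in Green's formula for $\Delta^k$ carries $2k-1$ derivatives in total. The only one that does not vanish has $k-1$ derivatives on $h$ and $k$ on $v_\delta$. With the proper sign it equals $(k-1)!\,k!$ times the area of $K$. This proves the claim.

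(a) Fix $\delta$. Suppose that the projection errors $\varepsilon$ of both $h$ and $v_\delta$ are $o(\lambda^{-\sigma})$. By (5.1), $\|Lf_\lambda\|=o(\lambda^\tau)$ for $f=h$ and for $f=v_\delta$. Lemma 5.2 and (5.2) then give $\omega(v_\delta,h)=0$, contrary to (5.3). So Lemma 5.1 applies with $a=\sigma$.

(b) Suppose that (1.1) holds with $s=\sigma$ for every bounded density in $H^\sigma(\Omega)$. Letting $N\to\infty$, we see that $\sup_{\lambda\ge1}\lambda^\sigma\varepsilon(f,\lambda)$ is finite for these densities. By linearity it is finite for every $f$ in the Banach space $\mathscr B=H^\sigma(\mathbb R^m)\cap L_\infty(\mathbb R^m)$. The uniform boundedness principle and (5.1) give

$$\lambda^\sigma\varepsilon(f,\lambda)+\lambda^{-\tau}\|Lf_\lambda\|\le C\|f\|_{\mathscr B}\qquad(\lambda\ge1).$$

We may assume that $h$ has compact support. Apply Lemma 5.2 to both terms of (5.2) and let $\lambda\to\infty$. For every compactly supported $W\in V$ we obtain

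$$|\omega(W,h)|\le C\big(\|W\|_{\mathscr B}+[W]\big). \tag{5.4}$$

Let $W$ be the sum of $v_{2^{-j}}$ over $j_0<j\le j_0+J$, with $j_0$ fixed and large. By (5.3), $\omega(W,h)\ge cJ$. Since $\sigma-\gamma/2>l$, both $\|W\|_\infty$ and $[W]$ are bounded independently of $J$. By (5.3) and (3.1),

$$\|v_\delta\|_{\mathbb R^m}\le C\delta^\sigma,\qquad\|\nabla^{2k}v_\delta\|_{\mathbb R^m}\le C\delta^{-\tau}.$$

The dyadic parts of $W$ therefore satisfy

$$2^{n\sigma}\|W_n\|_{\mathbb R^m}\le C\sum_{j=j_0+1}^{j_0+J}\min\{2^{(n-j)\sigma},2^{-(n-j)\tau}\}.$$

Young's inequality gives $\|W\|_{H^\sigma(\mathbb R^m)}\le C\sqrt J$. Thus (5.4) yields $cJ\le C\sqrt J$ for all $J$, which is impossible. □

5.3. *Proof of Theorem* 2.3. The upper bound was proved in Section 4.3. By Lemma 5.1, it remains to show that the monomials $p_\alpha=x^\alpha/\alpha!$ with $|\alpha|=k$ cannot all satisfy $\varepsilon(p_\alpha,\lambda)=o(\lambda^{-k-\gamma/2})$ for $L=L_0$.

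Suppose that they do, and let $p=p_\alpha$. Then $\|L_0p_\lambda\|=o(\lambda^{k-\gamma/2})$ by (5.1), and

$$\|\nabla^k(p-p_\lambda)\|=\|L_0^{1/2}(p-p_\lambda)\|\le\sum_{i\ge0}(2^{i+1}\lambda)^k\varepsilon(p,2^i\lambda)=o(\lambda^{-\gamma/2}).$$

Let $w=w_{1/\lambda}$ be as in Lemma 3.4. By (3.1),

$$\|\partial^\alpha w\|\le C\lambda^{\gamma/2-k},\qquad\|\nabla^k\partial^\alpha w\|\le C\lambda^{\gamma/2}.$$

Hence

$$q_0(p,\partial^\alpha w)=\langle L_0p_\lambda,\partial^\alpha w\rangle+q_0(p-p_\lambda,\partial^\alpha w)\to0.$$

On the other hand,

$$\sum_{|\alpha|=k}q_0(p_\alpha,\partial^\alpha w)=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\int_\Omega\partial^{2\alpha}w=(-1)^k\int_\Omega\Delta^kw,$$

and this stays away from zero by Lemma 3.4. □

5.4. *A remark on the hypotheses.* With $l=0$, Lemma 5.2 uses only the bound $\operatorname{vol}(\Omega\cap K(\delta))\le C\delta^\gamma$. Moreover $\omega(x_1^{2k},1)\ne0$ on every bounded domain. So (2.3), with $\sigma=2k-\gamma/2$ and a polynomial density, holds for every extension on every bounded domain that satisfies this volume bound with $0<\gamma\le1$.

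The proofs do use, through (5.1), that the same extension serves for all $T$. We do not determine the best order for extensions that vary with the sample size.

**6. Comparison with the diffusion estimator.** Let $L$ have discrete spectrum, with eigenvalues $\kappa_i$ and orthonormal eigenfunctions $\phi_i$. The second estimator of Hendriks (1990, Section 5) is

$$\hat f_t=\sum_ie^{-t\kappa_i}\Big(\frac1N\sum_{j=1}^N\phi_i(Y_j)\Big)\phi_i.$$

Put $t=T^{-k}=\lambda^{-2k}$. A coefficient with $\kappa_i<T^k$ has at least $e^{-2}$ times the variance that it has in $f_T^*$. A coefficient with $\kappa_i\ge T^k$ has at least $(1-e^{-1})^2$ times the squared bias. Hence

$$\mathbf E\|f-\hat f_t\|^2\ge e^{-2}R(f,T,N),$$

and the lower bound (2.3) carries over to $\hat f_t$.

Conversely, let $L=L_*$ and $T\ge1$, and let $f$ and $s$ be as in Theorem 2.1. The bias of $\hat f_t$ has norm at most $t\|Lf_\lambda\|+\varepsilon(f,\lambda)$. This is $O(\lambda^{-s_*})$ by (5.1), because $s_*<2k$. By Section 4.1, the integrated variance is at most

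$$\frac{\|f\|_\infty}N\sum_ie^{-2t\kappa_i}\le C\|f\|_\infty\frac{T^{m/2}}N.$$

CONCLUSION. On the domains of Theorem 2.1, the Fourier estimator and the diffusion estimator have the same best order $\sigma$, and $L_*$ attains it for both. The advantage in rate that the Fourier method has on a closed manifold is lost on these domains.
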